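\documentclass[11pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\D{{\mathbb D}}
\def\K{{\mathcal K}}
\def\A{{\mathcal A}}
\def\PP{{\mathcal P}}
\def\E{{\mathcal E}}
\def\im{\operatorname{Im}}
\def\re{\operatorname{Re}}

\title{Regular polygons as optimal shapes\\ under convexity constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $\lambda_1-\eps P$ among all planar convex bodies of given area, where $\lambda_1$ is the first Dirichlet eigenvalue and $P$ is the perimeter. We prove that for every small $\eps>0$ the solutions are regular polygons, and that every regular polygon with enough sides is the unique solution for an interval of values of $\eps$. Hence, for large $n$, the regular $n$-gon minimizes $\lambda_1$ among all convex bodies with the same area and no smaller perimeter. This proves a conjecture of Ftouhi and Lamboley for all but finitely many $n$. We first solve a one-dimensional limit problem by Fourier analysis. We then obtain the exact result by cutting the body along normal lines into thin cells, which can be compared with right triangles. We also show that, in every dimension, the Blaschke-Santal\'o diagram of perimeter, first eigenvalue and volume is the region between two continuous increasing curves.
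\end{abstract}

\section{Introduction}

This paper identifies the optimal shapes of a reverse isoperimetric problem for the first Dirichlet eigenvalue, under convexity constraint.

Let $\K^N$ be the class of convex bodies of $\R^N$. Lamboley and Prunier \cite{LP} proved that minimizers of $P+R$ in $\K^N$ are $C^{1,1}$ for a large class of spectral terms $R$. When the sign of the perimeter is reversed, the optimal shapes are instead as rough as convexity allows: in the plane they are polygons \cite{LNP}. This dichotomy does not say which polygons appear. The model case is
\begin{equation}\label{eq:pb}
\min\Big\{\lambda_1(K)-\eps P(K),\;\; K\in\K^2,\ |K|=\pi\Big\},
\end{equation}
where neither a symmetry nor a number of sides is imposed.

We state the answer first. Let $j$ be the first positive zero of the Bessel function $J_0$, let $R_n$ be the regular $n$-gon of area $\pi$, and set
\[
\eps_n:=\frac{\lambda_1(R_n)-\lambda_1(R_{n+1})}{P(R_n)-P(R_{n+1})}.
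\]

\begin{theorem}\label{th:intro}
We have $\eps_n\sim 18\zeta(3)j^2/(\pi^3n)$, and there exists $n_0$ such that for every $n\ge n_0$ it holds $0<\eps_n<\eps_{n-1}$ and, up to rigid motions:
\begin{itemize}
\item if $\eps_n<\eps<\eps_{n-1}$, the only solution of \eqref{eq:pb} is $R_n$;
\item if $\eps=\eps_n$, the solutions of \eqref{eq:pb} are exactly $R_n$ and $R_{n+1}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:intro}
Let $n\geq n_0$, and let $K\in\K^2$ satisfy $|K|=\pi$ and $P(K)\ge P(R_n)$. Then
\begin{equation}\label{eq:quant}
\lambda_1(K)-\lambda_1(R_n)\ \ge\ \eps_{n-1}\big(P(K)-P(R_n)\big),
\end{equation}
and the constant $\eps_{n-1}$ is optimal. Moreover $\lambda_1(K)=\lambda_1(R_n)$ only if $K$ is a regular $n$-gon.
\end{corollary}

The integer $n_0$ comes from compactness arguments and is not explicit. The remaining values of $n$ are not treated here.

\paragraph{Motivations:}
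\begin{itemize}
\item One of the purposes of the regularity theory of \cite{LP} is the study of the Blaschke-Santal\'o diagram
\[
\mathcal D_N:=\big\{(P(K),\lambda_1(K)),\ K\in\K^N,\ |K|=|B|\big\},
\]
where $B$ is the unit ball. Ftouhi and Lamboley \cite{FL} showed that $\mathcal D_2$ is the region between two continuous increasing curves, and that the shapes on the lower curve, other than the disk, are polygons. They conjectured from numerical evidence that the regular polygons lie on this curve. Corollary \ref{cor:intro} proves this for $n\ge n_0$. Theorem \ref{th:intro} adds that the curve has a corner at each of these points, and that near the disk its convex envelope is the broken line joining them. The description of $\mathcal D_N$ for $N\geq3$ is stated as an open problem in \cite{LP}. We address it in Theorem \ref{th:diagram}.
\item A convex polygon of area $\pi$ with at most $n$ sides has perimeter at least $P(R_n)$. So for $n\ge n_0$, \eqref{eq:quant} is a quantitative form of the P\'olya-Szeg\H{o} inequality \cite{PS} for convex polygons, with the best constant. It also shows that the bound on the number of sides is not needed: the bound on the perimeter that it implies is enough.
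\end{itemize}

\paragraph{State of the art about optimal polygons:}

That concavity of the energy forces polygonal solutions was proved in \cite{LN} for local functionals, and in \cite{LNP} for functionals involving a PDE. The polygons were determined in \cite{BH} for a purely geometric energy, a combination of area and perimeter with inclusion constraints. We know of no such determination for \eqref{eq:pb}. For the upper curve of $\mathcal D_2$, the slope at the disk was computed by Prunier \cite{Pr}, using \cite{LP}.

The P\'olya-Szeg\H{o} conjecture, in which the number of sides is prescribed, was proved for convex polygons with many sides by Cheng, Gui, Hu and Li \cite{CGHL}. Proofs for all simple polygons and all $n$ are given in the preprints of Li \cite{Li} and Wang \cite{Wa}; see also \cite{GHL} for quantitative results on tangential polygons. These are the works closest to ours. They do not imply Theorem \ref{th:intro}, since a body with $P(K)\ge P(R_n)$ may have any number of sides. The sequence $\lambda_1(R_n)$ itself is studied in \cite{BGMR,DGP}.

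\paragraph{Strategy of proof and plan of the paper:}
\begin{enumerate}
\item Following an idea used in \cite{Li,Wa}, we work with convex cells carrying mixed boundary conditions (Section \ref{sect:cells}). In those works each cell rests on one side of a polygon. Here the Dirichlet part of a cell is an arbitrary convex arc, and the sides have to be found.
\item Near the disk the problem has a one-dimensional limit. In Section \ref{sect:limit} we show that it is minimized by equally spaced Dirac masses of curvature. We use a linear programming bound as in \cite{CK}, with a certificate related to the extremal functions of \cite{GV}. Other one-dimensional problems with periodic minimizers are solved by reflection methods in \cite{GLL,GM}.
\item This information is only asymptotic. To make it exact, in Section \ref{sect:cut} we cut along normal lines that preserve the Rayleigh quotient, in the spirit of the bisection argument of \cite{PW}. No cut increases the energy, so errors do not accumulate. The last cells are compared exactly with right triangles.
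\item Section \ref{sect:appl} contains the proofs of Theorem \ref{th:intro} and Corollary \ref{cor:intro}, and the description of $\mathcal D_N$. Some computations are placed in the Appendix.
\end{enumerate}

\section{Optimality of regular polygons}

We identify $\R^2$ with $\mathbb C$ and write $\D$ for the unit disk. The symbol $\lesssim$ means an inequality up to an absolute constant.

\subsection{Preliminaries}\label{sect:cells}

\begin{definition}
Let $S$ be a closed sector of angle $\alpha\in(0,\pi)$. A cell of angle $\alpha$ is a convex body $C\subset S$ which contains a neighborhood in $S$ of the vertex of $S$ (the apex), and whose interior angles at the far ends of the two segments $C\cap\partial S$ are at most $\pi/2$. These segments are the sides of $C$, and the rest of $\partial C$ is its rim.
\end{definition}

We denote by $\ell$ the length of the rim, and by $\lambda=\lambda(C)$ the first eigenvalue with Dirichlet condition on the rim and Neumann condition on the sides. A body $K\in\K^2$ is handled in the same way, with $\alpha=2\pi$ and rim $\partial K$. The word \emph{shape} will mean a cell or a body. For a shape $C$ we define the scale invariant quantities
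\[
X:=\frac{\ell\sqrt\lambda}{\alpha j},\qquad Y:=\frac{2|C|\lambda}{\alpha j^2},\qquad \Phi_\gamma:=Y-1-\gamma(X-1).
\]
Let $T_\tau$ be the right triangle with angle $\pi\tau$ at the apex, whose rim is the opposite leg. By symmetry of the first eigenfunction, $T_{1/n}$ and $R_n$ have the same $X$ and $Y$.

For a cell we take $S=\{0\le\arg z\le\alpha\}$, and set $\Sigma:=\D\cap\mathrm{Int}(S)$ and $\tau:=\alpha/\pi$. For a body we put the origin at a point of maximal conformal radius, and set $\Sigma:=\D$ and $\tau:=1$. The next three statements are proved in the Appendix.

\begin{prop}\label{prop:param}
There is a conformal map $f:\Sigma\to\mathrm{Int}(C)$, fixing $0$ and sending the circular part of $\partial\Sigma$ to the rim, such that $f'=\rho e^F$ with $\rho>0$ and
\begin{equation}\label{eq:F}
F(z)=-2\tau\int\log\big(1-z^{1/\tau}e^{-it}\big)\,d\mu(t)=\sum_{m\ge1}\frac{2\mu_m}{k_m}z^{k_m},\qquad k_m:=\frac m\tau .
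\end{equation}
Here $\mu$ is a probability measure on $\R/2\pi\Z$ and $\mu_m=\int e^{-imt}d\mu$. Moreover:
\begin{enumerate}
\item For a body, $\mu_1=0$. For a cell $\mu$ is even, and it is a Dirac mass exactly when the cell is similar to $T_\tau$.
\item The outer normals at $f(e^{i\theta})$ have the angles between the two one-sided limits of $\theta+\im F(e^{i\theta})$.
\item The quantity $\delta:=\|\im F\|_\infty$ is at most $\pi\tau$. It tends to $0$ along any sequence of bodies converging to a disk, and along any sequence of cells whose rims are at distance $1+o(1)$ from the apex, uniformly.
\end{enumerate}
\end{prop}

We call a shape \emph{admissible} if $\delta\le\delta_0$ and, in the case of a cell, $\alpha\le3\pi/4$. Here $\delta_0$ is a small absolute constant. For an admissible shape, only exponents $k_m\ge4/3$ occur in \eqref{eq:F}.

Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_\partial$ be the mean values over $\Sigma$ and over the circular part of $\partial\Sigma$. Let $\|\cdot\|$ and $\|\cdot\|_\partial$ be the corresponding $L^2$ norms, so that
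\[
\|F\|^2=\sum_{m\ge1}\frac{4|\mu_m|^2}{k_m^2(k_m+1)},\qquad \|F\|_\partial^2=\sum_{m\ge1}\frac{4|\mu_m|^2}{k_m^2}\le 2\delta^2 .
\]
With $\varphi:=\re F$, we have $X=\PP\sqrt\Lambda$ and $Y=\A\Lambda$, where
\[
\A:=\langle e^{2\varphi}\rangle,\qquad \PP:=\langle e^{\varphi}\rangle_\partial,\qquad \Lambda:=\lambda\rho^2/j^2 .
\]
We also set $v_0(z):=J_0(j|z|)$.

\begin{lemma}\label{lem:exp}
For admissible shapes,
\begin{gather*}
\A=1+(1+O(\delta))\|F\|^2,\qquad \PP=1+\big(\tfrac14+O(\delta)\big)\|F\|_\partial^2,\\
\Lambda=1-\sum_{m\ge1}e(k_m)\frac{4|\mu_m|^2}{k_m^2}+O(\delta\|F\|^2),\qquad\text{where } 0\le e(k)\le\frac2{(k+1)^2}.
\end{gather*}
Moreover $\|e^F-1\|_\partial\lesssim\|F\|_\partial$, and there is a first eigenfunction $u$ such that $v:=u\circ f$ satisfies
\begin{equation}\label{eq:close}
\|e^F-1\|+\|e^{2\varphi}-1\|+\|\nabla(v-v_0)\|+\langle(v-v_0)^4\rangle^{1/4}\lesssim\|F\|.
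\end{equation}
All the constants are independent of $\alpha$.
\end{lemma}

In particular $X,Y=1+O(\delta^2)$, so $2Y>X$. Hence, for an admissible cell and $0<\gamma\le1$,
\begin{equation}\label{eq:mono}
t\mapsto \frac{2|C|\,t}{j^2}-\gamma\frac{\ell\sqrt t}{j}\quad\text{is strictly increasing on }[\lambda(C),+\infty).
\end{equation}
Its value at $t=\lambda(C)$ is $\alpha(\Phi_\gamma(C)+1-\gamma)$.

\begin{lemma}\label{lem:tri}
As $\tau\to0$, $X(T_\tau)=1+\zeta(2)\tau^2+o(\tau^2)$ and $Y(T_\tau)=1+4\zeta(3)\tau^3+o(\tau^3)$. Both expansions can be differentiated twice.
\end{lemma}

\subsection{Main result}

From now on $h$ runs through a sequence tending to $0$, all objects may depend on $h$, and $o(\cdot)$ refers to this limit. We set
\[
b:=\frac{3\zeta(3)}{2\zeta(2)}=1.096\ldots,\qquad \gamma:=4bh,\qquad m_h:=\inf\big\{\Phi_\gamma(C),\ C\text{ admissible cell}\big\}.
\]
By Lemma \ref{lem:tri}, uniformly for $s\in[0.99,1.01]$,
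\begin{equation}\label{eq:profile}
h^{-3}\Phi_{s\gamma}(T_{hL})\longrightarrow 2\zeta(3)(2L^3-3sL^2)\quad\text{in }C^2\text{, for } L\in[\tfrac45,\tfrac65].
\end{equation}
In particular $m_h\le-2\zeta(3)h^3+o(h^3)$.

\begin{theorem}\label{th:main}
(i) There is an integer $n'\sim1/h$ such that $\Phi_\gamma(R_{n'})\le m_h+O(h^5)$.

(ii) Let $K$ be an admissible body with $\Phi_\gamma(K)\le m_h+o(h^4)$. Then for small $h$ there is an integer $n\sim 1/h$ such that
\[
\forall s\in[0.99,1.01],\qquad \Phi_{s\gamma}(K)\ge\Phi_{s\gamma}(R_n).
\]
If equality holds for one value of $s$, then $K$ is a regular $n$-gon.
\end{theorem}

\noindent{\bf Ideas of the proof of Theorem \ref{th:main}:} The excess $\alpha(\Phi_\gamma-m_h)$ of an admissible cell is nonnegative, and the total excess does not increase when we cut. So every cell obtained from $K$ has excess $o(h^4)$. Even if its angle is of order $h$, such a cell is optimal at the leading order $h^3$. The limit problem then shows where to cut it again, unless it is already close to $T_h$.

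\subsection{The limit problem}\label{sect:limit}

For a shape we set
\[
L:=\frac\tau h,\qquad \xi_m:=\frac mL=hk_m,\qquad \theta=2\pi hx,\qquad \sigma(x):=\frac{\im F(e^{i\theta})}{2\pi h}.
\]
Formula \eqref{eq:F} defines $\sigma$ on $\R$ as an $L$-periodic function with zero mean, and
\[
\nu:=1+\sigma'=\sum_{m\in\Z}\mu_me^{2\pi i\xi_mx}
\]
is a nonnegative measure. The normal to the rim has angle $2\pi h(x+\sigma(x))$. For a cell, $\sigma$ is odd and the rim corresponds to $0\le x\le L/2$. Let
\[
S_p:=\sum_{m\ge1}|\mu_m|^2\xi_m^{-p}.
\]
At leading order, $\Phi_\gamma$ will be $4h^3(S_3-bS_2)$. We write $\widehat M(\xi)=\int M(x)e^{-2\pi i\xi x}dx$.

\begin{lemma}\label{lem:LP}
There are an even continuous function $M\ge0$ on $\R$, vanishing exactly on $\Z$ and with $M(x)=O(x^{-2})$, and a function $G\ge0$ on $(0,+\infty)$, with $G(\xi)\gtrsim\xi^{-3}$ on $(0,3/4]$, such that
\begin{equation}\label{eq:MG}
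\forall\xi>0,\qquad \xi^{-3}-b\xi^{-2}=\widehat M(\xi)+G(\xi).
\end{equation}
As a consequence,
\begin{equation}\label{eq:LP}
S_3-bS_2=-\frac{\zeta(3)}2+\E,\qquad \E:=\frac1{2L}\int_{[0,L)}(M*\nu)\,d\nu+\sum_{m\ge1}G(\xi_m)|\mu_m|^2\ \ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(t):=(t^2/2-bt)/\sinh^2(t/2)$. Since $\int_0^\infty t^k\sinh^{-2}(t/2)\,dt=4\,k!\,\zeta(k)$ for $k\geq2$, we have
\[
\int_0^\infty t\,\omega(t)\,dt=12\zeta(3)-8b\zeta(2)=0 .
\]
As $\omega$ changes sign once, from negative to positive, $\int t\omega(t)\psi(t)dt$ is positive when $\psi$ is strictly increasing and negative when $\psi$ is strictly decreasing. Therefore
\[
M(x):=-\sin^2(\pi x)\int_0^\infty\frac{2t\,\omega(t)}{t^2+4\pi^2x^2}\,dt,\qquad G(\xi):=\frac12\int_0^\infty\omega(t)\sinh\big(t(1-\xi)_+\big)\,dt
\]
are positive on $\R\setminus\Z$ and on $(0,1)$ respectively. Since $t\omega$ is bounded and integrable, $M(x)=O(\min(|x|,x^{-2}))$.

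The Fourier transform of $2t/(t^2+4\pi^2x^2)$ is $e^{-t|\xi|}$. After multiplication by $\sin^2(\pi x)$, the transform at $\xi>0$ becomes
\[
\tfrac12e^{-t\xi}-\tfrac14e^{-t|\xi-1|}-\tfrac14e^{-t(\xi+1)}=-\sinh^2(t/2)\,e^{-t\xi}+\tfrac12\sinh\big(t(1-\xi)_+\big).
\]
Integrating against $-\omega$ gives \eqref{eq:MG}. Fubini's theorem applies because $\int|\omega|(1-e^{-t})dt<\infty$. As $\widehat M$ is bounded, $G(\xi)\sim\xi^{-3}$ near $0$, and the lower bound on $G$ follows by continuity.

By Poisson's formula, $L^{-1}\int_{[0,L)}(M*\nu)d\nu=\sum_{m\in\Z}\widehat M(\xi_m)|\mu_m|^2$. This yields \eqref{eq:LP} with the constant $-\widehat M(0)/2$. For $L=1$ and $\mu$ a Dirac mass we have $\E=0$, so this constant equals $\zeta(3)-b\zeta(2)=-\zeta(3)/2$.
\end{proof}

We say that a sequence of shapes is \emph{almost optimal} if they are admissible and
\[
\Phi_\gamma\le-2\zeta(3)h^3+o(h^3).
\]

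\begin{lemma}\label{lem:almost}
For almost optimal shapes we have $S_2+S_3=O(1)$, $\E\to0$, $L\ge1-o(1)$ and $Y\ge1+(4\zeta(3)-o(1))h^3$.
\end{lemma}

\begin{proof}
Let $a(k):=k(k-1)/(k+1)^2$ and $S_3':=\sum_{m\geq1} a(k_m)|\mu_m|^2\xi_m^{-3}$. For $k\ge4/3$ we have $4/49\le a(k)\le1$ and $1-a(k)\le3/k$. Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:XY}
Y-1\ge4h^3\big(S_3'-O(\delta)S_3\big),\qquad X-1\le h^2(1+O(\delta))S_2,
\end{equation}
and therefore
\begin{equation}\label{eq:low1}
\frac{\Phi_\gamma}{4h^3}\ge S_3'-bS_2-O(\delta)(S_2+S_3).
\end{equation}
For $k\ge4/3$ and $\xi=hk$ we have
\[
a(k)\xi^{-3}-b\xi^{-2}\ge\widehat M(\xi)+\tfrac1{25}G(\xi)-O(h)\xi^{-3}.
\]
For $\xi$ below an absolute constant $\xi_0$, this holds because $\widehat M$ is bounded, $G\sim\xi^{-3}$ and $1/25<4/49$. For $\xi\ge\xi_0$, it follows from \eqref{eq:MG} and $1-a(k)\le3h/\xi_0$. Summing, we get
\begin{equation}\label{eq:low2}
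S_3'-bS_2\ge-\tfrac12\zeta(3)+\tfrac1{25}\E-O(h)S_3 .
\end{equation}
The same inequality with $2h$ in place of $h$ gives $bS_2\le\frac12S_3'+2\zeta(3)+O(h)S_3$. Inserted in \eqref{eq:low1}, this yields
\[
0\ge\big(\tfrac2{49}-O(h+\delta)\big)S_3-O(1).
\]
If $\delta_0$ is small enough, $S_3$ is thus bounded, and so is $S_2$.

Since $\sigma'\ge-1$ and $|\sigma|\le L/2$, we have $\frac13\|\sigma\|_\infty^3\le\int_0^L\sigma^2=LS_2/(2\pi^2)=O(1/h)$. Hence $\delta=O(h^{2/3})$, and \eqref{eq:low1}, \eqref{eq:low2} give $\E\to0$.

Finally, \eqref{eq:LP} with $sh$ in place of $h$ implies $S_3-sbS_2\ge-s^3\zeta(3)/2$. Subtracting \eqref{eq:LP}, and letting $h\to0$ and then $s\uparrow1$, we obtain $\liminf bS_2\ge3\zeta(3)/2$. As $S_2\le\zeta(2)L^2$, this gives $L\ge1-o(1)$. By \eqref{eq:low2} it also gives $S_3'\ge\zeta(3)-o(1)$, and we conclude with \eqref{eq:XY}.
\end{proof}

\begin{lemma}\label{lem:saw}
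Consider almost optimal shapes, and intervals $I_h$ of length at least $L/100$. Along a subsequence, there are points $x_h$ within distance $1$ of $I_h$ such that
\begin{equation}\label{eq:saw}
\sigma(x_h+x)\to\tfrac12-(x-\lfloor x\rfloor)\ \text{ locally uniformly in }\R\setminus\Z,\qquad e^{\varphi(x_h+\cdot)}\to1\ \text{ in }L^1_{\rm loc}(\R),
\end{equation}
where the boundary value of $\varphi$ is seen as a function of $x$. If the shapes are cells and $L$ is bounded, we may assume that $L$ tends to an integer, and that $x_h$ is constant, equal to $0$ or $1/2$.
\end{lemma}

\begin{proof}
Let $\chi$ be a Schwartz function with $\widehat\chi=1$ on $[-\frac23,\frac23]$ and $\widehat\chi=0$ outside $[-\frac34,\frac34]$. The mean of $|\chi*\sigma|^2$ is $O(\E)$ by the lower bound on $G$, and the mean of $|e^\varphi-1|$ is $O(h)$. So the periodic measure
\[
\kappa_h:=(M*\nu)\,\nu+\big(|\chi*\sigma|^2+|e^\varphi-1|\big)\,dx
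\]
has mean density $o(1)$, while $\sigma^2$ has bounded mean. Let $w(x):=1/(1+x^2)$. By averaging, there is $x_h'\in I_h$ with $w*\kappa_h(x'_h)=o(1)$ and $w*\sigma^2(x'_h)=O(1)$. If $L$ is bounded these estimates hold at every point, and for cells we then take $x_h'=0$.

The functions $x+\sigma(x_h'+x)$ are nondecreasing. By Helly's theorem, a subsequence of $\sigma(x'_h+\cdot)$ converges almost everywhere, and weakly in $L^2(w\,dx)$, to some $\sigma_\infty$. With $\nu_\infty:=1+\sigma_\infty'$, we get
\[
\chi*\sigma_\infty=0,\qquad \iint M(x-y)\,d\nu_\infty(x)\,d\nu_\infty(y)=0 .
\]
By the second identity, $\nu_\infty$ is carried by $x_0+\Z$ for some $x_0\in[0,1)$. Subtract from $\nu_\infty$ the counting measure of $x_0+\Z$. The Fourier transform of the difference is $1$-periodic up to a phase factor, and it vanishes on $(-\frac23,\frac23)$ by the first identity. Hence the difference is zero. So $\sigma_\infty(x_0+\cdot)$ is the sawtooth in \eqref{eq:saw} plus a constant, and $\chi*\sigma_\infty=0$ shows that the constant is zero. We set $x_h:=x_h'+x_0$. The convergence is locally uniform off $\Z$ by monotonicity.

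If $L$ has a finite limit, this limit is a period of $\nu_\infty$, hence an integer. For cells $\nu_\infty$ is then even, so $x_0\in\{0,1/2\}$.
\end{proof}

\subsection{The cutting procedure}\label{sect:cut}

\begin{definition}
A cutting of a shape $C$ is a finite family of admissible cells $C_i$, with angles $\alpha_i\ge2h$ adding up to $\alpha$, such that
\begin{equation}\label{eq:cutting}
\forall s\in[0.99,1.01],\qquad \sum_i\alpha_i\Phi_{s\gamma}(C_i)\le\alpha\,\Phi_{s\gamma}(C).
\end{equation}
We also require that if equality holds for some $s$, then the $C_i$ tile $C$, have the eigenvalue $\lambda(C)$, and share their apex with each other (and with $C$, if $C$ is a cell).

A side of a cell is sharp if the rim has, within arc length $h/\sqrt\lambda$ from the end of this side, an outer normal making an angle at least $\pi h/2$ with the side.
\end{definition}

If one member of a cutting is cut again, the result is still a cutting. Sharp sides will ensure that the final number of cells is even.

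\begin{lemma}\label{lem:cut}
For almost optimal shapes and small $h$:
\begin{enumerate}
\item[(i)] a cell with $L\ge3/2$ has a cutting into two cells;
\item[(ii)] a cell with two sharp sides has a cutting either into two cells with two sharp sides, or into two cells with $L<3/2$;
\item[(iii)] a body has a cutting into three cells with two sharp sides.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to construct the cutting along a subsequence. We scale so that $\rho=1$. By Lemmas \ref{lem:exp} and \ref{lem:almost}, $\|F\|=O(h^{3/2})$, $\|F\|_\partial=O(h)$ and $\lambda=j^2+O(h^3)$.

\smallskip
\noindent{\bf Comparison with $\Sigma$:} Write $e^F-1=\sum_{m\ge1} a_mz^{k_m}$, so that $|f(z)-z|\le\sum|a_m|/(k_m+1)$. We apply the Cauchy-Schwarz inequality separately for $m\le1/h$ and for $m>1/h$. Since $k_m\ge m$,
\begin{equation}\label{eq:fid}
\sup_\Sigma|f(z)-z|\lesssim\|F\|\sqrt{\log(1/h)}+\|F\|_\partial\sqrt h=o(h).
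\end{equation}
For $E\subset C$, let $Q(E):=\int_E(|\nabla u|^2-\lambda u^2)$, so that $Q(C)=0$. Let $q(r):=v_0'(r)^2-j^2v_0(r)^2$. Bessel's equation gives
\[
\int_0^1q(r)\,r\,dr=0,\qquad c_0:=-\int_0^1q(r)\,dr=-\int_0^1\frac{v_0v_0'}r\,dr>0 .
\]
Let $H$ be a half-plane or an intersection of two half-planes. By \eqref{eq:fid}, $f^{-1}(H)$ and $\Sigma\cap H$ differ by a set of area $o(h)$. Changing variables and using \eqref{eq:close}, we obtain
\begin{equation}\label{eq:QH}
Q(C\cap H)=\int_{\Sigma\cap H}q(|z|)+o(h),\qquad \int_{C\cap H}u^2=\int_{\Sigma\cap H}v_0^2+o(h),
\end{equation}
uniformly in $H$.

\smallskip
\noindent{\bf Where to cut a cell:} We use Lemma \ref{lem:saw} to select a point $x^*$.
\begin{itemize}
\item If $L\to\infty$, we take $I_h=[L/5,L/4]$ and $x^*=x_h$.
\item If $L\to L_\infty<\infty$ in case (i), then $L_\infty\ge2$ and we take $x^*=1/2$.
\item Suppose $L\to L_\infty<\infty$ in case (ii). The arc length element is $2\pi he^\varphi dx$ and $1/(2\pi j)<1/8$. So sharpness of the first side gives $x+\sigma(x)\ge1/4$ at $x=1/8$, which rules out $x_h=1/2$. Thus the limit sawtooth jumps at $0$. Likewise it jumps at $L_\infty/2$, so $L_\infty$ is even. We take $x^*=1$ if $L_\infty\ge4$, and $x^*=1/2$ if $L_\infty=2$.
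\end{itemize}
In every case $\frac12\le x^*\le\frac L2-\frac12+o(1)$, and $x^*$ is either a jump of the limit sawtooth or the midpoint between two consecutive jumps.

\smallskip
\noindent{\bf Choice of a normal line:} Complete the graph of $\sigma$ with vertical segments at its jumps. A point $(x,y)$ of this curve determines the normal line through $f(e^{2\pi ihx})$ with direction $\beta=2\pi h(x+y)$. By \eqref{eq:fid}, for bounded $y$ this line bounds the half-plane
\[
H=\{\im(ze^{-i\beta})<-p\},\qquad p=2\pi h(y+o(1)).
\]
Fix a small $\eta\in(0,1/20)$. By \eqref{eq:saw}, the curve contains an arc lying in $\{|x-x^*|\le1/4,\ |y|\le\eta\}$ which joins $y=-\eta$ to $y=\eta$. On this arc $\beta\ge h$ and $\alpha-\beta\ge h$.

When $p=0$, the integral of $q$ over $\Sigma\cap H$ vanishes. For general $p$ we remove or add a strip, which differs from a radial rectangle of size $1\times|p|$ by an area $O(p^2/h)$. Hence \eqref{eq:QH} gives
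\begin{equation}\label{eq:flux}
Q(C\cap H)=2\pi c_0h\big(y+O(y^2)+o(1)\big).
\end{equation}
If $\eta$ is small, $Q(C\cap H)$ therefore vanishes at a point of the arc. There $y=o(1)$, and so $x=x^*+o(1)$. We cut along this line. Both pieces satisfy $Q=0$.

By symmetry assume $p\ge0$. The line meets the side $\{\arg z=0\}$ at a point $O_1$, and the backward extension of the other side at a point $O_2$. Both points are $o(1)$, since $p=o(h)$. The piece $C_1:=C\cap\overline H$ is a cell with apex $O_1$ and angle $\alpha_1=\beta$. The other piece $C':=C\setminus H$ becomes a cell $C_2$, with apex $O_2$ and angle $\alpha_2=\alpha-\beta$, once we add the triangle $Z$ with vertices $0,O_1,O_2$. The conditions on the angles hold because the line is normal to the rim. Both cells are admissible by Proposition \ref{prop:param}, and $\alpha_i\ge\pi h(1-o(1))\geq 2h$. Using $u$ as a test function gives $\lambda(C_1)\le\lambda$.

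\smallskip
\noindent{\bf Adding $Z$ lowers the energy:} We first show that
\begin{equation}\label{eq:C1}
|u-v_0|+|\nabla(u-v_0)|\to0\quad\text{uniformly in }C\cap\{|z|\le1/4\}.
\end{equation}
For $r\le1/2$ we can write $u=\sum_{m\ge0}u_m(r)\cos(k_m\theta)$, where $u_m$ is a multiple of $J_{k_m}(\sqrt\lambda r)$. For $m\ge1$, the power series of $J_k$ shows that $|u_m|$ is comparable to $c_mr^{k_m}$ for some $c_m\geq0$, and that $|u_m'|\lesssim c_mk_mr^{k_m-1}$. By \eqref{eq:close} and \eqref{eq:fid}, the quadratic mean of $u-v_0$ over $C$ tends to $0$. Hence $u_0\to v_0$ in $C^1$, and $c_m\le o(1)\sqrt{k_m}\,2^{k_m}$ uniformly in $m$. Summing over $m$ gives \eqref{eq:C1}.

Let $\widetilde u$ be the function on $C_2$ obtained by composing $u$ with the nearest point projection onto $C'$. This projection is $1$-Lipschitz and fixes $0$. So by \eqref{eq:C1}, $\widetilde u=1+o(1)$ and $\nabla\widetilde u=o(1)$ on $Z$. Using $Q(C')=0$ and \eqref{eq:QH},
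\[
\int_{C_2}\big(|\nabla\widetilde u|^2-\lambda\widetilde u^2\big)=-(\lambda+o(1))|Z|,\qquad \int_{C_2}\widetilde u^2=\big(J_1(j)^2+o(1)\big)|C_2|.
\]
As $J_1(j)^2<0.3$, we get $\lambda(C_2)\le\lambda(1-2|Z|/|C_2|)$. Let $\ell_2$ be the length of the rim of $C_2$. We have $\ell_2=O(|C_2|)$, so \eqref{eq:mono} yields
\[
\alpha_2\big(\Phi_{s\gamma}(C_2)+1-s\gamma\big)\le\frac{2|C'|\lambda}{j^2}-s\gamma\frac{\ell_2\sqrt\lambda}j-(2-o(1))|Z|.
\]
Adding the inequality given by \eqref{eq:mono} for $C_1$ proves \eqref{eq:cutting}. Equality forces $|Z|=0$, that is $p=0$, and $\lambda(C_1)=\lambda(C_2)=\lambda$. This proves (i).

\smallskip
\noindent{\bf Sharp sides:} The rims of $C_1$ and $C_2$ are longer than $h/\sqrt\lambda$, and $\lambda(C_i)\le\lambda$. So a sharp side of $C$ stays sharp. If $x^*$ is a jump, then by \eqref{eq:saw} the normals at $x^*\pm1/100$ make an angle $\pi h(1+o(1))$ with the cut. They are reached within arc length $2\pi h(1/100+o(1))<h/\sqrt\lambda$, so both new sides are sharp. In case (ii), $x^*$ fails to be a jump only if $L_\infty=2$, and then both cells have $L\to1$. This proves (ii).

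\smallskip
\noindent{\bf Cutting a body:} We apply Lemma \ref{lem:saw} to the intervals of length $L/100$ centered at $iL/3$, $i=1,2,3$. Near each of the three resulting jumps we take an arc of the completed graph as above. A point $(x_i,y_i)$ on each arc gives three half-planes $H_i$, with parameters $\beta_i,p_i$. Indices are taken modulo $3$, and the angles $\beta_{i+1}-\beta_i$ lie in $[\pi/2,3\pi/4]$ modulo $2\pi$. As in \eqref{eq:flux}, with the error $O(p^2/h)$ now replaced by $O(p^2)$,
\[
Q_i:=Q\big(K\cap H_{i+1}\setminus H_i\big)=2\pi c_0h\big(y_{i+1}-y_i+o(1)\big).
\]
The three lines are concurrent if and only if $W:=\sum_ip_i\sin(\beta_{i+2}-\beta_{i+1})$ vanishes.

Along a subsequence, $h^{-1}(Q_1,Q_2,W)=A(y_1,y_2,y_3)+o(1)$ uniformly, where $A$ is a fixed linear map. It is invertible because the three sines are bounded below. The $i$-th component of $h^{-1}A^{-1}(Q_1,Q_2,W)$ has opposite signs at the two ends of the $i$-th arc. By the Poincar\'e-Miranda theorem there is a point where $Q_1=Q_2=W=0$, and there $y_i=o(1)$.

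The lines then meet at distance $o(h)$ from $0$ and divide $K$ into three cells, so that $Q_3=0$ as well. As before, these cells are admissible, have eigenvalues at most $\lambda$, and have sharp sides. They form a cutting by \eqref{eq:mono}.
\end{proof}

\begin{lemma}\label{lem:last}
For almost optimal cells with $L<3/2$ we have $L\to1$ and, for small $h$,
\[
\forall s\in[0.99,1.01],\qquad\Phi_{s\gamma}(C)\ge\Phi_{s\gamma}(T_\tau),
\]
with strict inequality unless $C$ is similar to $T_\tau$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:saw}, $L\to1$ and, up to a subsequence and a reflection of $C$, $\mu$ tends to the Dirac mass at $0$. We mark with a star the quantities associated with this Dirac mass and the same $\tau$. We set
\[
d:=\int_{(-\pi,\pi]}|t|\,d\mu(t),\qquad D_p:=\sum_{m\ge1}\frac{1-|\mu_m|^2}{m^p}.
\]
We use the variable $w=z^{1/\tau}$ and extend all functions evenly to $\D$. Then $\varphi_*=2\tau U_*$ with $U_*=-\log|1-w|$, and $\varphi=2\tau U$, where $U$ is the average with respect to $\mu$ of the rotations of $U_*$. The mean $\langle\cdot\rangle$ becomes integration against $\frac\tau\pi|w|^{2\tau-2}$.

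\smallskip
\noindent{\bf Eigenvalue:} We have
\begin{equation}\label{eq:wdisk}
\frac1{j^2\Lambda}=\max\left\{\tau^2\int_\D|w|^{2\tau-2}e^{2\varphi}v^2,\;\; v\in H_0^1(\D),\ \int_\D|\nabla v|^2=1\right\},
\end{equation}
since the maximizer is unique up to sign, hence even. The right-hand side is convex in $\varphi$ and invariant under rotations. Therefore $\Lambda\ge\Lambda_*$.

\smallskip
\noindent{\bf Length:} The functions $\varphi$ and $\varphi_*$ take values in $[-\tau\log4,+\infty)$, where $y\mapsto e^y-4^{-\tau}y^2/2$ is convex. By Jensen's inequality,
\[
\PP_*-\PP\ge\tfrac12\,4^{-\tau}\big(\langle\varphi_*^2\rangle_\partial-\langle\varphi^2\rangle_\partial\big)=4^{-\tau}\tau^2D_2 .
\]

\noindent{\bf Area:} Write $e^{2y}=1+2y+2y^2+\mathcal N(y)$. We have $\langle\varphi\rangle=\langle\varphi_*\rangle=0$ and $2\langle\varphi_*^2\rangle-2\langle\varphi^2\rangle\le4\tau^3D_3$. Next,
\[
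\langle|\mathcal N(\varphi_*)-\mathcal N(\varphi)|\rangle\lesssim\tau^4\int_\D|U_*-U|\cdot\frac{U_*^2+U^2}{|w|^2}\big(e^{4\tau|U_*|}+e^{4\tau|U|}\big).
\]
The angular derivative of $U_*$ belongs to $L^{3/2}(\D)$, so $\|U_*-U\|_{L^{3/2}}\lesssim d$. The remaining factor is bounded in $L^3(\D)$, by Jensen's inequality and because $|U|+|U_*|\lesssim|w|$ near $0$. Hence $\A_*-\A\le4\tau^3D_3+O(\tau^4)d$.

\smallskip
\noindent{\bf Conclusion:} Since $\A\Lambda-s\gamma\PP\sqrt\Lambda$ increases with $\Lambda$ near $1$,
\begin{align*}
\Phi_{s\gamma}(C)-\Phi_{s\gamma}(T_\tau)&\ge s\gamma\sqrt{\Lambda_*}\,(\PP_*-\PP)-\Lambda_*(\A_*-\A)\\
&\ge4h^3\big[(sb-o(1))D_2-(1+o(1))D_3-o(1)d\big].
\end{align*}
We have $D_3\le D_2$ and $sb>1.08$. So it suffices to prove $D_2\gtrsim d$. For $|t|\le\pi$,
\[
\sum_{m\geq1}\frac{1-\cos mt}{m^2}=\frac{|t|(2\pi-|t|)}4\ge\frac{\pi|t|}4 .
\]
Thus $D_2\ge\frac\pi4\iint\mathrm{dist}(t,t')\,d\mu(t)\,d\mu(t')$, the distance being taken on the circle. If $t\in[0,\pi]$ and $t'\in[-\pi/2,0]$, this distance is at least $t/2$. As $\mu$ is even and concentrates at $0$, we have $\mu([-\pi/2,0])\ge1/3$ and $\int_{[0,\pi]}t\,d\mu\ge d/2$. The bound $D_2\gtrsim d$ follows.
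\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main}:} Given a sequence $\eta_h\to0$, let $\mathcal C_h$ be the class of admissible cells with
\[
\alpha\ge2h,\qquad \alpha(\Phi_\gamma-m_h)\le\eta_hh^4 .
\]
Any sequence of cells taken from these classes is almost optimal. Hence, for small $h$, Lemmas \ref{lem:cut} and \ref{lem:last} apply to all members of $\mathcal C_h$ at once. Since $\Phi_\gamma\ge m_h$ for admissible cells, \eqref{eq:cutting} shows that a cutting of a member of $\mathcal C_h$ consists of members of $\mathcal C_h$. As all angles are at least $2h$, repeated cutting must stop.

\textbf{(i)} By \eqref{eq:profile}, $\tau\mapsto\Phi_\gamma(T_\tau)$ reaches its minimum over $[4h/5,6h/5]$ at an interior point $\tau_h\sim h$, and its second derivative is $O(h)$. So the integer $n'$ nearest to $1/\tau_h$ satisfies $\Phi_\gamma(R_{n'})\le\Phi_\gamma(T_{\tau_h})+O(h^5)$.

Take an admissible cell $C$ with $\Phi_\gamma(C)\le m_h+h^6$. By Lemma \ref{lem:almost} it belongs to $\mathcal C_h$, with $\eta_h=h$. We cut it by Lemma \ref{lem:cut} (i) until all cells have $L<3/2$. Lemma \ref{lem:last} then gives $\Phi_\gamma(C)\ge\Phi_\gamma(T_{\tau_h})$, and (i) follows.

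\textbf{(ii)} Choose $\eta_h\to0$ with $2\pi(\Phi_\gamma(K)-m_h)\le\eta_hh^4$. Lemma \ref{lem:cut} (iii) cuts $K$ into three members of $\mathcal C_h$ with sharp sides. We then apply Lemma \ref{lem:cut} (ii) repeatedly, stopping on each branch when its second alternative occurs. The final cells are produced in pairs. We thus get a cutting of $K$ into an even number $2n$ of cells, with angles $\pi\tau_i$, where $\sum\tau_i=2$. By Lemma \ref{lem:last}, $\tau_i\sim h$ uniformly, so $n\sim1/h$.

By \eqref{eq:profile}, the function $\tau\mapsto\tau\Phi_{s\gamma}(T_\tau)$ is strictly convex on $[4h/5,6h/5]$, because $24L^2-18sL>0$ there. Therefore
\[
2\Phi_{s\gamma}(K)\ge\sum_{i=1}^{2n}\tau_i\Phi_{s\gamma}(C_i)\ge\sum_{i=1}^{2n}\tau_i\Phi_{s\gamma}(T_{\tau_i})\ge2\Phi_{s\gamma}(T_{1/n})=2\Phi_{s\gamma}(R_n).
\]
In the case of equality, $K$ is tiled by $2n$ triangles similar to $T_{1/n}$, with a common apex. They have the same eigenvalue, so they are congruent. Two consecutive ones share a whole side, so they are mirror images of each other. Hence $K$ is a regular $n$-gon. \qed

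\section{Applications}\label{sect:appl}

We recall that $P$ and $\lambda_1$ are continuous on $\K^N$ for the Hausdorff distance, and that the bodies with given volume and $P\le x$ form a compact set up to translations (see \cite[Section 3]{LP}). If $r$ is the inradius of $K$, then $\lambda_1(K)\ge\pi^2/(4r^2)$ by \cite{Pro}, and $r\le N|K|/P(K)$. Hence
\begin{equation}\label{eq:coercive}
\lambda_1(K)\ge\Big(\frac{\pi P(K)}{2N|K|}\Big)^2 .
\end{equation}

\subsection{Solution of the planar problem}

\noindent{\bf Proof of Theorem \ref{th:intro}:} Let $\eps\to0$, and set $\gamma:=2\pi\eps/j^2$ and $h:=\gamma/(4b)$. For a body of area $\pi$ write $p:=P/(2\pi)$. Then $Y=\lambda_1/j^2\geq1$, $X=p\sqrt Y$, and \eqref{eq:pb} consists in minimizing $\Psi:=Y-\gamma p$. We have
\begin{equation}\label{eq:PhiPsi}
\Phi_\gamma=\Psi-1+\gamma-\gamma p(\sqrt Y-1).
\end{equation}

\noindent{\bf The solutions are regular polygons:} By \eqref{eq:coercive} a solution $K$ exists, and comparison with the disk gives $Y(K)\to1$. By the equality case of the Faber-Krahn inequality, $K$ converges to a disk up to translations. So it is admissible.

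Let $R:=R_{n'}$ be given by Theorem \ref{th:main} (i). From $\Psi(K)\le\Psi(R)$, \eqref{eq:PhiPsi} and Lemma \ref{lem:tri} we get
\[
\Phi_\gamma(K)-\Phi_\gamma(R)\le\gamma\Big[(2\zeta(3)+o(1))h^3-p(K)\big(\sqrt{Y(K)}-1\big)\Big].
\]
The right-hand side is at most $O(h^4)$, so $K$ is almost optimal. Lemma \ref{lem:almost} then shows that it is at most $o(h^4)$. Thus Theorem \ref{th:main} (ii) applies and provides an integer $n\sim1/h$.

Let $p,Y$ refer to $K$ and $p_n,Y_n$ to $R_n$. With $c:=p_n/(\sqrt Y+\sqrt{Y_n})$, we have the identity
\[
\Phi_{s\gamma}(K)-\Phi_{s\gamma}(R_n)=(1-s\gamma c)(Y-Y_n)-s\gamma\sqrt Y\,(p-p_n).
\]
For $s:=1/(\sqrt Y+\gamma c)=1+o(1)$, this equals $s\sqrt Y\,(\Psi(K)-\Psi(R_n))\le0$. So equality holds in Theorem \ref{th:main} (ii), and $K$ is a regular $n$-gon. The sequence $\eps\to0$ and the solutions were arbitrary. Hence for all small $\eps$ every solution is a regular polygon, and its number of sides tends to infinity as $\eps\to0$.

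\smallskip
\noindent{\bf The number of sides:} Consider $Y$ and $p=X/\sqrt Y$ along the family $T_\tau$. By Lemma \ref{lem:tri}, for small $\tau$ we have $p'>0$, and $Y'/p'\sim4b\tau$ has a positive derivative. By Cauchy's mean value theorem, $2\pi\eps_n/j^2$ is the value of $Y'/p'$ at a point of $(\frac1{n+1},\frac1n)$. So $\eps_n$ is eventually strictly decreasing, and $\eps_n\sim2bj^2/(\pi n)=18\zeta(3)j^2/(\pi^3n)$. Finally,
\[
(\lambda_1-\eps P)(R_n)-(\lambda_1-\eps P)(R_{n+1})=(\eps_n-\eps)\big(P(R_n)-P(R_{n+1})\big)
\]
has the sign of $\eps_n-\eps$. This identifies the optimal number of sides. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:intro}:} For $\eps\in(\eps_n,\eps_{n-1})$, Theorem \ref{th:intro} gives
\[
\lambda_1(K)-\lambda_1(R_n)\ge\eps\big(P(K)-P(R_n)\big),
\]
with strict inequality unless $K$ is a regular $n$-gon. This proves the last assertion, and \eqref{eq:quant} follows as $\eps\uparrow\eps_{n-1}$. Equality holds in \eqref{eq:quant} for $K=R_{n-1}$. \qed

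\subsection{The diagram in any dimension}

This section is independent of the previous ones. For $N=2$ the next result is part of \cite[Theorem 1.2]{FL}.

\begin{theorem}\label{th:diagram}
Let $N\ge2$. There are continuous and strictly increasing functions $g_-,g_+$ on $[P(B),+\infty)$ such that
\[
\mathcal D_N=\big\{(x,y),\ x\ge P(B),\ g_-(x)\le y\le g_+(x)\big\}.
\]
\end{theorem}

The strict monotonicity of $g_+$, and nothing else in this paper, relies on a result from the preprint of Faifman and Polterovich \cite[Theorem 1.1]{FP}: \emph{if $K\in\K^N$ and $A\ne0$ is a symmetric matrix with zero trace, then $t\mapsto\lambda_1(e^{tA}K)$ is strictly log-convex.}

\begin{proof}
We consider bodies of volume $|B|$, up to translations.

\smallskip
\noindent{\bf Increasing deformations:} Let $A:=\mathrm{diag}(1,-1,0,\ldots,0)$, and let $\mathbf n$ be the outer normal. The function $t\mapsto P(e^{tA}K)=\int_{\partial K}|e^{-tA}\mathbf n|$ is strictly convex and tends to $+\infty$ as $t\to\pm\infty$. So $P$ has no local maximum. By \cite{FP}, neither does $\lambda_1$.

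\smallskip
\noindent{\bf Decreasing deformations:} We use the continuous Steiner symmetrization of \cite{PS}. If $K$ is not a ball, choose coordinates $(x',x_N)$ in which no hyperplane $\{x_N=c\}$ is a hyperplane of symmetry of $K$. The first eigenfunction $u$ is analytic and log-concave. So we can write $\{u>r\}=\{-z_2(x',r)<x_N<z_1(x',r)\}$, where $z_1,z_2$ are concave in $x'$ and smooth on a connected open set of points $(x',r)$. Then
\[
\int_K|\nabla u|^2=\sum_{i=1}^2\iint\frac{1+|\nabla_{x'}z_i|^2}{-\partial_rz_i}\,dx'\,dr .
\]
For $t\in(0,1)$, replace $(z_1,z_2)$ by $((1-t)z_1+tz_2,\ tz_1+(1-t)z_2)$. This defines a rearrangement of $u$, supported on a convex body $K_t$ of the same volume. The integrand is strictly convex in $\nabla z_i$, and $z_1-z_2$ is not constant. So $\lambda_1(K_t)<\lambda_1(K)$. The same argument for the areas of the two boundary graphs gives $P(K_t)<P(K)$. As $K_t\to K$ when $t\to0$, the ball is the only local minimum of $P$, and of $\lambda_1$.

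\smallskip
\noindent{\bf Vertical sections:} The compact set $\{P\le x\}$ is connected. Otherwise, minimizing $P$ on a relatively open and closed part not containing the ball would give another local minimum. For $K$ in this set, let $t_-(K)\le0\le t_+(K)$ be the endpoints of the interval $\{t,\ P(e^{tA}K)\le x\}$. By strict convexity they depend continuously on $K$, and one of them vanishes if $P(K)=x$. Thus $\{P=x\}$ is the union of the two connected images of the maps $K\mapsto e^{t_\pm(K)A}K$. The two images of $B$ are congruent ellipsoids. Hence $\lambda_1(\{P=x\})$ is a compact interval, which we denote $[g_-(x),g_+(x)]$.

\smallskip
\noindent{\bf Conclusion:} By compactness, $g_-$ is lower semicontinuous and $g_+$ is upper semicontinuous. The two deformations show that any body with perimeter $x$ is a limit of bodies with perimeter $\tilde x$, as $\tilde x\to x$ in $[P(B),+\infty)$. So $g_\pm$ are continuous.

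The maximum of $\lambda_1$ on $\{P\le x\}$ cannot be reached where $P<x$, so $g_+$ is strictly increasing. The minimum of $\lambda_1$ on $\{P\ge x\}$ exists by \eqref{eq:coercive} and cannot be reached where $P>x$, so $g_-$ is strictly increasing.
\end{proof}

\section{Appendix}

\subsection{Conformal parametrization of shapes}

\noindent{\bf Proof of Proposition \ref{prop:param}:} For a body, \eqref{eq:F} and item 2 are the classical representation of convex conformal maps \cite[Section 3.6]{Po}. The conformal radius $(1-|z|^2)|f'(z)|$ is maximal at $0$, so $f''(0)=0$, that is $\mu_1=0$.

For a cell, the image of $C$ by $z\mapsto z^{1/\tau}$ and its mirror image in the real axis form a star-shaped Jordan domain. Let $g$ be its Riemann map, with $g(0)=0$ and $g'(0)>0$, and set $f(z):=g(z^{1/\tau})^\tau$. Then $\log f'$ is a holomorphic function of $w=z^{1/\tau}\in\D$, real on the real axis.

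Assume first that the rim is polygonal. Then $\im\log f'$ is bounded, and equals $\beta(t)-\tau t$ at $w=e^{it}$. Here $\beta$ is the angle of the normal for $0<t<\pi$, extended as an odd function with $\beta(t+2\pi)=\beta(t)+2\pi\tau$. The convexity of $C$ and the conditions on its two angles say that $\beta$ is nondecreasing. Setting $\mu:=\beta'/(2\pi\tau)$ gives \eqref{eq:F} and items 1 and 2.

A general cell is a limit of cells with inscribed polygonal rims. The conformal maps converge uniformly \cite[Section 2.3]{Po}. Along a subsequence the measures converge weakly, and the monotone functions $\beta$ converge at the continuity points of their limit. So the statements pass to the limit.

The bound $\delta\le\pi\tau$ follows from $|\arg(1-w)|\le\pi/2$. For the rest of item 3 we may therefore assume that $\tau$ stays away from $0$. For bodies, the point of maximal conformal radius tends to the center of the limit disk, by monotonicity of the conformal radius. In both cases, Carath\'eodory's kernel theorem gives $F\to0$ locally uniformly in $w$, so $\mu_m\to0$ for each $m\geq1$. Hence $\mu$ tends to the uniform measure and its distribution function converges uniformly. This means $\delta\to0$. \qed

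\subsection{Proof of Lemma \ref{lem:exp}}

On each circle $|w|=r\le1$, the function $\re F$ is, up to sign, the harmonic conjugate of $\im F$. By the M. Riesz inequality, for every integer $p\ge2$ and on each such circle,
\[
\|F^p\|_{L^2}=\|F\|_{L^{2p}}^p\le(cp)^p\|\im F\|_{L^{2p}}^p\le(cp)^p\delta^{p-1}\|F\|_{L^2},
\]
with $c$ an absolute constant. Summing the exponential series, we find that for $\delta_0$ small the functions
\[
e^F-1-F,\qquad e^{F/2}-1-F/2,\qquad e^{2\varphi}-1-2\varphi
\]
have $L^2$ norm $O(\delta)\|F\|_{L^2}$ on each circle. Since $\A=1+\|e^F-1\|^2$ and $\PP=1+\|e^{F/2}-1\|^2_\partial$, all the statements not involving the eigenvalue problem follow.

Let $\mathcal H$ be the space of functions in $H^1(\Sigma)$ vanishing on $\{|z|=1\}$, with the norm $\|\nabla v\|$. Stretching the angle of a sector up to $\pi$ does not increase this norm. So $\langle v^4\rangle^{1/4}\lesssim\|\nabla v\|$, uniformly in $\alpha$.

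Set $V:=e^{2\varphi}-1$. Then $1/(j^2\Lambda)$ is the largest eigenvalue of the form $\langle(1+V)v^2\rangle$ on $\mathcal H$. For $V=0$ this eigenvalue is $j^{-2}$, it is simple, and the others are at most $j_{1,1}^{-2}$, where $j_{k,i}$ denotes the $i$-th positive zero of $J_k$. The perturbation has norm $O(\|V\|)=O(\|F\|)$. The perturbation theory of a simple eigenvalue gives \eqref{eq:close} and
\[
\Lambda^{-1}=1+\langle V\bar v^2\rangle+j^2\big\langle V\bar v\,(-\Delta-j^2)^{-1}(V\bar v)\big\rangle+O(\|F\|^3).
\]
Here $\bar v:=v_0/J_1(j)$ satisfies $\langle\bar v^2\rangle=1$, and $(-\Delta-j^2)^{-1}$ is the reduced resolvent. On each circle, $V$ has the same mean as $|e^F-1|^2$. Therefore
\[
\Lambda^{-1}=1+\langle|F|^2\bar v^2\rangle+4j^2\big\langle\varphi\bar v\,(-\Delta-j^2)^{-1}(\varphi\bar v)\big\rangle+O(\delta\|F\|^2).
\]

This quadratic form is diagonal in the powers $z^k$. Its value $e(k)$ at $F=z^k$ is obtained as in Rayleigh's computation for the disk (see \cite{PS}). One checks that
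\[
2j^2(-\Delta-j^2)^{-1}(\varphi\bar v)=\Big(r^{k+1}\bar v'(r)+j\frac{J_k(jr)}{J_k(j)}\Big)\frac{\cos k\theta}{k+1}.
\]
After an integration by parts, the contribution of $r^{k+1}\bar v'$ cancels $\langle r^{2k}\bar v^2\rangle$. A primitive of $x^{k+1}J_0J_k$ is $x^{k+2}(J_0J_k+J_1J_{k+1})/(2k+2)$. Hence
\[
e(k)=\frac{2j}{(k+1)J_k(j)}\int_0^1r^{k+1}\bar v(r)J_k(jr)\,dr=\frac1{(k+1)^2}\,\frac{jJ_{k+1}(j)}{J_k(j)}.
\]
Finally, $jJ_{k+1}(j)/J_k(j)=2j^2\sum_i(j_{k,i}^2-j^2)^{-1}$ is positive and decreasing in $k$, because the zeros $j_{k,i}$ increase with $k$ \cite[Chapter XV]{Wat}. It equals $2$ for $k=1$, since $J_0(x)+J_2(x)=2J_1(x)/x$. \qed

\subsection{Proof of Lemma \ref{lem:tri}}

For $T_\tau$ we have $|\mu_m|=1$ and $\delta\le\pi\tau$. So Lemma \ref{lem:exp} gives the two expansions, with remainders $O(\tau^3)$ and $O(\tau^4)$. It is enough to show that
\begin{equation}\label{eq:symbol}
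\tau^p\big(|\partial_\tau^pX|+|\partial_\tau^pY|\big)\le c_p\qquad\text{for every }p\in\mathbb N\text{ and small }\tau .
\end{equation}
Indeed, the Landau-Kolmogorov interpolation inequality on $[\tau,2\tau]$, with $p$ large, then shows that a remainder $r=O(\tau^a)$ satisfies $\tau|r'|+\tau^2|r''|=O(\tau^{a-1/2})$.

By Cauchy's estimates, \eqref{eq:symbol} holds if $\PP$, $\A$ and $\Lambda$ have uniformly bounded holomorphic extensions to disks $\{|\tau-\tau_0|\le c\tau_0\}$, with $\Lambda$ close to $1$. For $\PP$ and $\A$ this follows from
\[
\PP=\frac1{2\pi}\int_0^{2\pi}|1-e^{it}|^{-2\tau}dt,\qquad \A=\frac\tau\pi\int_\D|w|^{2\tau-2}|1-w|^{-4\tau}.
\]
For $\Lambda$, let $\mathcal T(\tau)$ be the operator on the even functions of $H^1_0(\D)$ associated with the form in \eqref{eq:wdisk}, where $e^{2\varphi}=|1-w|^{-4\tau}$. It is holomorphic in $\{|\tau-\tau_0|\le\tau_0/2\}$, and there
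\[
\|\mathcal T(\tau)\|\le\big(|\tau|/\re\tau\big)^2\|\mathcal T(\re\tau)\|\lesssim1 .
\]
Hence $\|\mathcal T(\tau)-\mathcal T(\tau_0)\|\lesssim|\tau-\tau_0|/\tau_0$. By the proof of Lemma \ref{lem:exp}, the largest eigenvalue of the self-adjoint operator $\mathcal T(\tau_0)$ is simple and uniformly isolated. For $c$ small it therefore extends holomorphically, and stays close to $j^{-2}$. \qed

\end{document}
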